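# How much depth is worth in directional random search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-first directional search (DFDS), due to Zhang and Xing, evaluates the objective at evenly spaced points along each random ray. Their evidence that this beats taking one point per direction is numerical. We prove that the advantage can be exponential, and that one extra evaluation per direction can produce it. For fixed $k\ge2$ and $B>1$ and every large dimension $N$, we construct a function on a ball and a starting point. The diameter and the Lipschitz constant are polynomial in $N$. With a step size allowed by its assumptions, DFDS solves the instance with high probability in polynomially many evaluations. So does a variant with $k+1$ evaluations per direction. Every search with at most $k$ evaluations per direction needs $\Omega(B^N)$ evaluations. This lower bound concerns searches that draw uniform directions, do not read coordinates, and never move uphill to a worst point seen. Their step sizes, memory and adaptivity are unrestricted.

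## 1 Introduction

We study the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal X, \tag{1}$$
for a continuous, possibly nonconvex $f$ and a compact convex set $\mathcal X\subset\mathbb R^N$ of diameter $D_0$. Cost is measured in function evaluations.

Random search methods for (1) differ in how much effort they spend on one direction. Pure random search (PRS) samples $\mathcal X$ uniformly and uses no directions. Fixed step size search [1] and improving hit-and-run (IHR) [2] try one point on each random line. Adaptive step size search [3] and the stochastic three points method [4] try at most two. At the other extreme, random pursuit [5] performs a line minimization. DFDS [6] advances along a ray in steps of length $R_\epsilon$, until it finds a sufficient improvement or leaves the domain.

Zhang and Xing [6] bound the expected cost of DFDS by
$$O\Big(\Big(\frac{2(D_0+R_\epsilon)}{\sqrt3R_\epsilon}\Big)^N\frac{D_0}{R_\epsilon}\frac{\sqrt N}{\epsilon}\Big).$$
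Like the bound for PRS, this is exponential, so it does not explain why DFDS does better in their experiments. The factor $D_0/R_\epsilon$ is the price of traversing a ray. We ask whether a few well-placed evaluations per direction could always do about as well.

The closest lower bounds known to us do not decide this. Jägersküpper showed that halving the distance to the minimizer takes $\Omega(N)$ steps, both for isotropic sampling [7] and for search along uniformly random lines [8]. On the discrete cube, Lehre and Witt [9] introduced a model of algorithms that cannot read coordinates. Doerr et al. [10] proved that such algorithms can gain polynomial factors by combining several parents, and Jansen and Wegener [11] gave exponential gaps between crossover and certain mutation-only algorithms. These results concern the number of parents, not the number of points on a line.

In this paper we show that the answer is no for the searches of Definition 2, which contain PRS, IHR and the methods of [1, 3, 4] with uniform directions. For each $k\ge2$ we build an instance with a prescribed starting point on which depth $k$ takes exponential time. DFDS with a suitable admissible step, and a variant of depth $k+1$, take polynomial time (Theorem 3). We also show that an exponential gap must be accumulated over many moves of DFDS (Theorem 4).

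The instance consists of thin screens, each transparent or opaque according to a phase. Along a line, the phase behaves like a random polynomial of degree $k$ modulo $2\pi$. Any $k$ well-separated new values are almost independent, whereas $k+1$ equally spaced ones are tied to the value at the base point. This tie steers DFDS towards a hidden target. The principle comes from Shamir's secret sharing [12], and the arrangement of screens imitates the moiré deflectometer [13]. The main difficulty is that a search may read exact values at arbitrarily close points and extrapolate. We prevent this by building the phase from determinants.

Section 2 gives the definitions. Section 3 contains the construction and the proofs, and Section 4 concludes.

## 2 Preliminaries

We write $x\cdot y$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\overline{\mathcal B}(x,r)$ for a closed ball. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\beta(t)=\min\{1,\max\{0,t\}\}$. Complex matrices are regarded as real vectors with the Frobenius norm. Positive constants $c,C$ may depend on $k$ and $B$ but not on $N$, and $N$ is always sufficiently large.

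**Definition 1.** The extended set $\mathcal X_R$ consists of the points within distance $R$ of $\mathcal X$. A point $x\in\mathcal X_R$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$, where $f^*$ is the minimum in (1).

In [6], membership in $\mathcal X_R$ must be easy to test. This is clear for us, since $\mathcal X$ will be a ball centered at the origin. The other requirement in [6] concerns the step $R=R_\epsilon$.

**Assumption 1.** The function $f$ is defined on $\mathcal X_R$. Moreover, $f(x')\le f(x)+\epsilon/3$ whenever $x,x'\in\mathcal X_R$, $x$ is $\epsilon$-optimal and $\|x-x'\|\le R$.

**Definition 2** (Depth-$k$ search). A depth-$k$ search first evaluates $f$ at a given $x_0$. An evaluated point is an *anchor* if it is no worse than $x_0$, or strictly better than some other evaluated point. In each round the search does one of the following.

1. It evaluates $f$ at a uniform random point of $\mathcal X$.
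2. It selects an anchor $b$. A uniform unit vector $d$ is drawn, and the search is told $\|b\|$ and $b\cdot d$. It then evaluates between $1$ and $k$ points $b+sd\in\mathcal X_R$, choosing each $s\in\mathbb R$ after seeing the preceding values.

Its choices may be random. They may depend on all values and numbers it has received and on a complete description of the instance. It has no other access to the coordinates of the random points and directions.

The numbers $\|b\|$ and $b\cdot d$ determine the feasible chord, which IHR needs. A direction that the search does not wish to use costs one evaluation, at $s=0$.

## 3 The Value of Depth

We state DFDS with two additional parameters, a depth limit $L$ and a threshold $\tau$.

> **Algorithm 1: DFDS$(L,\tau)$.** The input is $x_0$, a step $R$ and an integer $M$.
>
> **Step 0.** Set $x=x_0$.
>
> **Step 1.** If $M$ consecutive directions have been rejected, go to Step 3. Otherwise draw a uniform unit vector $d$.
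>
> **Step 2.** Evaluate $x^j=x+jRd$ for $j=1,2,\dots$, while $j\le L$ and $x^j\in\mathcal X_R$. Move $x$ to the first $x^j$ with $f(x^j)\le f(x)-\tau$. If there is none, reject $d$. Go to Step 1.
>
> **Step 3.** Output a point of $\mathcal X\cap\overline{\mathcal B}(x,R)$.

The algorithm of [6] is DFDS$(\infty,\epsilon/3)$. We analyze it together with DFDS$(k+1,1/N)$, which is a depth-$(k+1)$ search.

### 3.1 The instance

Fix $k\ge2$ and $B>1$. Put $n=\lfloor N/(4k^2)\rfloor$ and $K=N-6-2k^2n\ge N/3$, and write
$$x=(w,y,Z_1,\dots,Z_n)\in\mathbb R^6\times\mathbb R^K\times(\mathbb C^{k\times k})^n.$$
The parameters are
$$\epsilon=1,\quad R=\sqrt N,\quad \rho=N^{-1},\quad \mu=N^{-3},\quad \Lambda=N^{20k},\quad \omega=\Lambda^{k+1/2},\quad D=N\Lambda,\quad H=N^2\Lambda .$$
Note that $\omega$ is an integer. The feasible set is $\mathcal X=\overline{\mathcal B}(0,D)$.

**The phase.** Let $\sigma(x)$ list the singular values $\sigma_{a,1}\le\dots\le\sigma_{a,k}$ of each $Z_a/\Lambda$, and put $\Delta(x)=\max_{a,i}|\sigma_{a,i}-i|$. Call $x$ *regular* if $\Delta(x)\le1/N$. When all blocks are invertible, define
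$$\phi(x)=\omega\sum_{a=1}^n\arg\det Z_a\in\mathbb T .$$

**Screens and cells.** For integers $m\ge0$ and $0\le i\le k+1$, let
$$w_{m,i}=(m,\cos m,\sin m,i,0,0).$$
The ball $\overline{\mathcal B}(w_{m,i},\rho)$ is the *screen* of *type* $i$ in *stack* $m$. Its *level* is $\ell=(k+2)m+i+1$. We say that $x$ is on a screen if $w$ is. The points $(\cos m,\sin m)$ are distinct and lie on a circle, so three distinct collinear centers always belong to one stack.

Tile $\mathbb R^K$ by cubes of side $1/N$ centered at the points of $\mathbb Z^K/N$. Let $[y]$ be the center of the cube containing $y$, and $\delta(y)$ the distance from $y$ to its boundary. A *cell* is the set of all $x$ with $w$ in a given screen, $y$ in a given cube and $\delta(y)\ge\mu$. Distinct cells are at least $2\mu$ apart.

**Gratings.** Let $\kappa_i=(-1)^i\binom{k+1}{i}$ and $\alpha=1/(k+1)$. Given $u\in\mathbb R^K$, define on a screen of type $i$
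$$\psi(x)=\kappa_i\big(\phi(x)+\theta(x)\big),\qquad 
\kappa_i\theta(x)=\begin{cases}-u\cdot[y],& i=0,\\ 0,&1\le i\le k,\\ u\cdot[y],& i=k+1.\end{cases}$$
The offset $\theta$ is constant on each cell. The opaque arcs are
$$I_0=(-\alpha,\alpha),\qquad I_i=\mathbb T\setminus[-\alpha,\alpha]\quad(1\le i\le k),\qquad I_{k+1}=(0,\pi).$$
At a regular point on the screen $(m,i)$, set
$$g_u(x)=-\ell\;\beta\Big(N-\frac{N\|w-w_{m,i}\|}{\rho}\Big)\,\beta\Big(\frac{\delta(y)}{\mu}-1\Big)\,\beta\big(2-2N\Delta(x)\big)\,\beta\big(N\operatorname{dist}(\psi(x),\mathbb T\setminus I_i)\big). \tag{2}$$
Elsewhere set $g_u=0$. A point is *clean* if all four factors $\beta$ in (2) equal $1$.

**The target.** For a constant $\gamma\in(0,1/4]$, put $r(x)=\|y-N^2u\|$ and $r_0=\gamma N^2$. Define
$$F_u=-H\,\beta(r_0-r)-2\,\beta\Big(\frac{r_0-1-r}{6R}\Big),\qquad f_u=\min\{g_u,F_u\}.$$
With $\Sigma=\operatorname{diag}(1,\dots,k)$, the starting point is $x_0=(w_{0,0},0,\Lambda\Sigma,\dots,\Lambda\Sigma)$. It is clean, $g_u(x_0)=-1$, and $\|x_0\|\le D/2$.

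**Lemma 1.** *For every unit vector $u$, the function $f_u$ satisfies Assumption 1. Its Lipschitz constant on $\mathcal X_R$ is at most a power of $N$ whose exponent depends only on $k$.*

**Proof.** On $\mathcal X_R$ the levels are $O(D)$, so $-H+1\le g_u\le0$. Hence $f^*=-H-2$, and a point is $1$-optimal exactly when $r\le r_0-1-3R$. Within distance $R$ of such a point, $f_u=F_u$ has slope at most $1/(3R)$. This gives Assumption 1.

At regular points $\|Z_a^{-1}\|\le C/\Lambda$, so each factor in (2) has a polynomially bounded local Lipschitz constant. The product vanishes on the boundaries of the cells and of the regular set. Since $\mathcal X_R$ is convex and $F_u$ is $(H+1)$-Lipschitz, the second claim follows. ∎

**Lemma 2.** *There are a constant $\gamma$ and a unit vector $u\in\mathbb R^K$ with the following property. For each $y$, at most a fraction $(2B)^{-N}$ of the coordinate permutations $u'$ of $u$ satisfy $\|y-N^2u'\|<\gamma N^2$.*

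**Proof.** Choose an integer $q$ with $2q^{-3/4}\le(4B)^{-3}$, and let $\gamma=1/(4q)$. Some $v\in\{1,\dots,q\}^K$ has at least $q^K/(K+1)^q$ distinct permutations. Take $u=v/\|v\|$.

Two permutations of $u$ at distance less than $2\gamma$ differ in fewer than $4\gamma^2q^2K=K/4$ coordinates. So at most $2^Kq^{K/4}$ permutations satisfy the inequality. Their fraction is at most $(K+1)^q(2q^{-3/4})^K\le(2B)^{-N}$. ∎

From now on $f=f_u$, with $u$ and $\gamma$ from Lemma 2.

### 3.2 The lower bound for depth $k$

For an invertible diagonal $\Sigma'$, a matrix $W\in\mathbb C^{k\times k}$ and real $t$, let $e_m(t)$ be the $m$-th elementary symmetric function of the eigenvalues of $(\Sigma'+tW)^*(\Sigma'+tW)$. It is a real polynomial of degree at most $2m$. Let $V\in\mathbb R^{k(k-1)}$ list the nonconstant coefficients of $e_1,\dots,e_{k-1}$. Put
$$p(t)=\det(\Sigma'+tW)/\det\Sigma',$$
and identify $p$ with its nonconstant coefficients, a vector in $\mathbb C^k$. Write $\Pi_{\Sigma'}(W)=(V,p)$.

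The next lemma says that $V$ leaves $p$ locally free. It is of the same kind as classical facts about spectral curves of matrix polynomials [14]. We give a direct proof.

**Lemma 3.** *The derivative of $\Pi_\Sigma$ is surjective at almost every $W$.*

**Proof.** The map is polynomial, so one point of rank $k(k+1)$ suffices. Since $e_k=(\det\Sigma)^2|p|^2$, the map
$$W\longmapsto\det(\lambda I-\Sigma^2-tA_1-t^2A_2),\qquad A_1=\Sigma W+W^*\Sigma,\quad A_2=W^*W,$$
with values in the polynomials in $(t,\lambda)$, factors through $\Pi_\Sigma$. We show that this map attains rank $k(k+1)$.

At $W=\mathrm i\Sigma$, a variation $\Sigma^{-1}E$ of $W$ changes $(A_1,A_2)$ to first order by $(E+E^*,-\mathrm i(E-E^*))$. Thus $W\mapsto(A_1,A_2)$ is a local diffeomorphism onto an open set of Hermitian pairs. It remains to show that the determinant, as a function of $(A_1,A_2)$, has rank $k(k+1)$ on a dense set of Hermitian pairs. These pairs are a real form of the space of complex pairs, so it is enough to find one complex pair of that rank.

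Take $A_1=0$, and let $A_2$ have ones on the superdiagonal and zeros elsewhere. The range of the derivative is spanned by $t$ and $t^2$ times the entries of the adjugate of $\lambda I-\Sigma^2-t^2A_2$. The entry in position $(i,i+m)$ is
$$t^{2m}\prod_{l\notin[i,i+m]}(\lambda-l^2),\qquad 1\le i\le k-m .$$
For fixed $m$ these entries are linearly independent, because the $i$-th product vanishes at $\lambda=l^2$ for $l<i$ but not at $\lambda=i^2$. The rank is therefore $2\sum_{m=0}^{k-1}(k-m)=k(k+1)$. ∎

**Lemma 4.** *Let $W$ be standard Gaussian and $0<\eta<1$. There is a compactly supported function $\varrho(V,p)\ge0$ with $\int\varrho\ge1-\eta$ that has two properties.*

1. *Its derivatives of each order $m$ have norm at most $C_\eta^{m+1}(m!)^2$.*
2. *For all $\Sigma'$ near $\Sigma$, the law of $\Pi_{\Sigma'}(W)$ dominates $\varrho\,dV\,dp$.*

**Proof.** By Lemma 3, there is a continuous cutoff with values in $[0,1]$, Gaussian integral above $1-\eta/2$, and compact support on which $\Pi_\Sigma$ is a submersion. Push the cut-off Gaussian measure forward by $\Pi_{\Sigma'}$. By the implicit function theorem and a partition of unity, the image has a continuous compactly supported density $h_{\Sigma'}$ for $\Sigma'$ near $\Sigma$. Moreover $h_{\Sigma'}\to h_\Sigma$ uniformly as $\Sigma'\to\Sigma$.

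Choose $\eta'>0$ with $\int(h_\Sigma-2\eta')_+\ge1-\eta$. Nonnegative mollifiers with arbitrarily small support and derivative bounds of the stated form exist [15, Theorem 1.3.5]. Let $\varrho$ be the convolution of $(h_\Sigma-2\eta')_+$ with one of them. If its support is small enough, then $\varrho\le(h_\Sigma-\eta')_+\le h_{\Sigma'}$ for $\Sigma'$ near $\Sigma$. ∎

We now show that $k$ adaptive observations on a random line cannot detect offsets of the phase.

**Lemma 5.** *Let $b\in\mathcal X_R$ be regular, let $d$ be a uniform unit vector, and put $\Gamma=(d_w,d_y,b\cdot d)$. Suppose that $\Gamma$ determines*

- *subsets of $[-3D,3D]$, called classes, at mutual distance at least $\mu$, one of which contains a neighborhood of $0$;*
- *a real shift $\vartheta(s)$, constant on each class and zero on the class of $0$.*

*An observer who knows $\Gamma$ adaptively chooses up to $k$ numbers $s$ in the classes. After each choice it is told*
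$$\sigma(b+sd)\qquad\text{and}\qquad\phi(b+sd)-\phi(b)+\vartheta(s)\in\mathbb T .$$
*Replacing $\vartheta$ by $0$ changes the joint law of $\Gamma$, the choices and the answers by at most $(2B)^{-N}$ in total variation. Both laws depend on $b$ only through its $w$, $y$ and $\sigma(b)$.*

**Proof.** *Reduction to one block.* Multiplying the blocks on both sides by unitary matrices is an isometry. It preserves $w$, $y$, $\sigma$ and differences of $\phi$. This proves the last claim. It also lets us assume that the blocks of $b$ are $\Lambda\Sigma_a$, with $\Sigma_a$ diagonal and entrywise within $1/N$ of $\Sigma$.

Write $d=G/\|G\|$ with $G$ standard Gaussian, and put $(V_a,p_a)=\Pi_{\Sigma_a}(G_a)$. Block $a$ of $b+sd$ is $\Lambda(\Sigma_a+tG_a)$, where $t=s/(\Lambda\|G\|)$. Its singular values are determined by $t$, $V_a$ and $|p_a(t)|$. The phase difference is $\omega\sum_a\arg p_a(t)$, and almost surely no $p_a$ has a real root. Since $k\ge2$, the vector $V_a$ determines $e_1(t)=\|\Sigma_a+tG_a\|^2$. Hence $\|G\|$ and $\Gamma$ are functions of $G_w,G_y,V_1,\dots,V_n$.

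Apply Lemma 4 with $\eta=(4B)^{-5k^2}$. Generate each pair $(V_a,p_a)$ after an independent coin toss. With probability $\int\varrho$ the block is *smooth*, and its pair has density $\varrho/\int\varrho$. Otherwise the pair is drawn from the rest of its law.

No block is smooth with probability at most $\eta^n\le(4B)^{-N}$, and $\|G\|\notin[1,N]$ with probability at most $N^{-cN}$. Discard these events, and let $(V,p)$ belong to the first smooth block. Fix the coins, $G_w$, $G_y$, the other pairs, $V$ and the observer's randomness. As $V$ ranges over a fixed compact set, it suffices to prove the following: under the measure $\varrho(V,p)\,dp$, the shift changes the mass of any event concerning the answers by at most $N^{-N}$.

We work in the variable $t$. The classes now lie in $[-3N,3N]$ and are at least $\nu=1/(\Lambda N^4)$ apart. We may assume that exactly $k$ distinct nonzero nodes $t_1,\dots,t_k$ are chosen.

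*The density of the answers.* Put $z_j=e^{\mathrm i\vartheta(t_j)/\omega}p(t_j)$. The $j$-th answer is equivalent to $z_j^\omega$. So the list of nodes is a function $t(z)$, in which $t_j$ depends only on $z_1^\omega,\dots,z_{j-1}^\omega$.

Let $P_t(z)$ be the polynomial of degree at most $k$ with value $1$ at $0$ and value $z_j$ at $t_j$. Let $\operatorname{Jac}(t)$ be the real Jacobian of the affine bijection $p\mapsto(p(t_j))_j$. If $p$ has a density $h$, then $z$ has the density
$$\frac{h\big(P_t((e^{-\mathrm i\vartheta(t_j)/\omega}z_j)_j)\big)}{\operatorname{Jac}(t)},\qquad t=t(z). \tag{3}$$
For fixed nodes this is a change of variables. For adaptive nodes, the conditional density of $z_j$ given its predecessors is the same as if the nodes had been fixed at their realized values. Multiplying these conditional densities gives (3).

*Averaging.* Let $\mathcal E$ be an event that depends only on $(z_j^\omega)_j$. Split it into at most $C$ pieces, according to which of $0,t_1,\dots,t_k$ share a class. Consider one piece $\mathcal E'$, on which $m$ classes other than that of $0$ are used.

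For $\chi\in\mathbb T^m$, let $\chi\circ z$ be obtained by multiplying the coordinates in the $l$-th of these classes by $e^{\mathrm i\chi_l}$. Set
$$\Psi_z(\chi)=\varrho\big(V,P_{t(z)}(\chi\circ z)\big).$$
Rotations in the grid $(2\pi/\omega)\mathbb Z^m$ preserve $\mathcal E'$, $t(z)$ and Lebesgue measure. By (3), the mass of $\mathcal E'$ is therefore
$$\int_{\mathcal E'}\big(\text{mean of }\Psi_z\text{ over a translate of the grid}\big)\,\frac{dz}{\operatorname{Jac}(t(z))}. \tag{4}$$
Only the translate depends on $\vartheta$.

In one variable, a grid mean differs from the mean over $\mathbb T$ by at most $\sum_{l\ne0}|\widehat\Psi(l\omega)|\le4\omega^{-N}\|\Psi^{(N)}\|_\infty$. Applying this to each variable, we see that the means for two translates differ by at most
$$8k\,\omega^{-N}\max_l\|\partial_{\chi_l}^N\Psi_z\|_\infty. \tag{5}$$

*Estimating (5).* Suppose that $\Psi_z\not\equiv0$. Then some rotation $z'$ of $z$ has $\tilde p=P_{t(z)}(z')$ in the bounded support of $\varrho(V,\cdot)$. We have
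$$P_{t(z)}(\chi\circ z')=\tilde p_0+\sum_{l=1}^me^{\mathrm i\chi_l}\tilde p_l .$$
Here $\tilde p_l$ interpolates $\tilde p$ at the nodes of class $l$ and vanishes at the other nodes, with $0$ counted as a node of class $0$.

Equivalently, $\tilde p_l$ interpolates $\tilde p$ times a smooth cutoff whose $j$-th derivative is at most $C\nu^{-j}$. The divided differences of this product, up to order $k$, are at most $CN^k\nu^{-k}$. By Newton's interpolation formula, the coefficient vector of $\tilde p_l$ has norm at most
$$Q=CN^{2k}\nu^{-k}=CN^{6k}\Lambda^k .$$
Faà di Bruno's formula has at most $N^N$ terms, one for each set partition. With Lemma 4 it gives $\|\partial^N_{\chi_l}\Psi_z\|_\infty\le(CN^3Q)^N$.

Finally, $\Psi_z\not\equiv0$ implies $\|P_{t(z)}(z)\|\le(k+1)Q$. Apply (3) with zero shift and with $h$ the indicator of this ball. It shows that these $z$ have $dz/\operatorname{Jac}$-measure at most $CQ^{2k}$. Hence the mass of $\mathcal E$ changes by at most
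$$CQ^{2k}(CN^3Q/\omega)^N\le CQ^{2k}(CN^{3-4k})^N\le N^{-N}. \qquad ∎$$

**Theorem 1.** *On the instance $(f,\mathcal X,x_0)$, a depth-$k$ search evaluates an $\epsilon$-optimal point within $T$ evaluations with probability at most $TB^{-N}$.*

**Proof.** Permuting the coordinates of $y$ is an isometry that fixes $\mathcal X$ and $x_0$. So a given search has the same success probability on $f_{u'}$ for every permutation $u'$ of $u$. Its runs on $f_{u'}$ and on $g_{u'}$ agree until it evaluates a point with
$$\|y-N^2u'\|<r_0, \tag{6}$$
and every $\epsilon$-optimal point satisfies (6).

We compare the runs on $g_{u'}$ and on $g_0$, the function with all offsets zero. Keep a record of the choices of the search, of $\Gamma$ for each direction, and of $(w,y)$ for each evaluated point. For a point in a cell, also record $\sigma$ and $\phi+\theta$. By (2), the values seen by the search are the same function of the record in both runs.

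The values are nonpositive and the value at $x_0$ is $-1$, so every anchor has a negative value. An anchor is therefore regular and interior to a cell, and the record determines its norm.

The two records agree at the start. In a sampling round, $\phi$ is uniform and independent of $(w,y,\sigma)$, so the new entries have the same law in both runs.

In a directional round, points outside the cells have value $0$, and their entries are determined by $\Gamma$ and the earlier record. To the other points we apply Lemma 5. The classes are the intersections of the line with the cells, and $\vartheta(s)=\theta(b+sd)-\theta(b)$. By the lemma, the conditional law of the new entries depends on the past only through the record. For equal records, the two conditional laws differ by at most $(2B)^{-N}$. After $T$ rounds, the laws of the records thus differ by at most $T(2B)^{-N}$.

The run on $g_0$ does not depend on $u'$. For a uniformly random permutation $u'$, Lemma 2 shows that one of its first $T$ points satisfies (6) with probability at most $T(2B)^{-N}$. The success probability is therefore at most $2T(2B)^{-N}\le TB^{-N}$. ∎

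### 3.3 The upper bound for DFDS

We first run the algorithms on $g_u$, with no limit on the number of directions. Write $Rd=(\zeta,\xi,\Xi)$, where $\zeta\in\mathbb R^6$ and $\xi\in\mathbb R^K$. We use the following standard properties of the uniform law on the sphere of radius $\sqrt N$.

- The density of $\zeta$ is proportional to $(1-\|\zeta\|^2/N)_+^{(N-8)/2}$. It is at most $Ce^{-\|\zeta\|^2/4}$, and it is bounded below on each fixed bounded set.
- Given $\zeta$, the law of $\xi$ is rotation invariant, and $\mathbb E[(v\cdot\xi)^2\mid\zeta]\le2$ for unit vectors $v$.
- For bounded $\zeta$, the conditional density of $v\cdot\xi$ is bounded and unimodal, and it converges to the standard normal density.

Let $E_j$ be the event that $x^j$ is on a screen. A ball of radius $s$ contains at most $C(1+s)$ centers, and each screen corresponds to a ball of radius $\rho/j$ in the variable $\zeta$. Summing over unit shells of $\|\zeta\|$ gives, for every $x$ and every integer $J\ge1$,
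$$\mathbb P(E_j)\le C\rho^6j^{-5},\qquad \mathbb P(E_j,\ \|\zeta\|>J)\le C\rho^6j^{-5}e^{-J}. \tag{7}$$

**Lemma 6.** *Let $g_u(x)<0$ and $\|x-x_0\|\le\sqrt\Lambda$. For either algorithm, let $x^+$ be the next iterate and $Y=y^+-y$. The following hold uniformly in $x$.*

1. *A direction is accepted with probability at least $c\rho^6$. Also $\mathbb E\|x^+-x\|\le CR$, and $\mathbb E(v\cdot Y)^2\le C$ for unit vectors $v$.*
2. *The point $x^+$ is clean with probability $1-o(1)$. It is clean and of type $0$ with probability at least $c$.*
3. *If $x$ is clean, then $u\cdot\mathbb EY\ge-o(1)$, and the component of $\mathbb EY$ orthogonal to $u$ has norm $o(1)$. If $x$ is clean and of type $0$, then $u\cdot\mathbb EY\ge c$.*

**Proof.** We compute expectations for a single direction, with $Y=0$ upon rejection, and divide by the acceptance probability afterwards. Fix a large integer $J$. We let first $N$ and then $J$ tend to infinity.

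For $j\le J$ we have $x^j\in\mathcal X$ and $\Delta(x^j)\le1/(2N)$. Given $\zeta$ with $\|\zeta\|\le J$, the probability that $\delta(y+j\xi)<2\mu$ is $O(KN\mu)=o(1)$.

Apply Lemma 5 with the classes $[jR-1,jR+1]$, $0\le j\le J$, and average over independent uniform shifts for $j\ge1$. Up to a total variation error $(2B)^{-N}$, which is negligible below, we obtain:

**(E)** If at most $k$ indices $j\in\{1,\dots,J\}$ are selected as a function of $\zeta$, then their phases $\phi(x^j)$ are independent and uniform, conditionally on $(\zeta,\xi)$.

The same holds for $\psi(x^j)$, since each $\kappa_i$ is a nonzero integer.

*Parts 1 and 2.* The next screen of type $0$ is at bounded distance from $w$. With probability at least $c\rho^6$, the point $w+\zeta$ is within $\rho/2$ of its center. By (E), $x^1$ is then clean with probability $\alpha/\pi-o(1)$. In that case $g_u(x^1)\le g_u(x)-1$, so $x^1$ is accepted. Together with (7), this shows that the acceptance probability has exact order $\rho^6$, and it proves the claim about type $0$. The moment bounds follow from $\sum_jj^2\,\mathbb P(E_j)\le C\rho^6$.

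For $j\le J$ and $\|\zeta\|\le J$, consider the event that $x^j$ is on a screen of some type $i$ and has $\psi(x^j)\in I_i$, but is not clean. This requires $w+j\zeta$ to lie in a shell of relative volume $O(1/N)$, or $\delta(y+j\xi)<2\mu$, or $\psi(x^j)$ to lie within $1/N$ of an endpoint of $I_i$. Its probability is $o(\rho^6)$. The other values of $j$ and $\zeta$ contribute $O(\rho^6/J)$ by (7). This proves part 2.

*Part 3.* Let $x$ be clean. Call $x^j$ a *candidate* if $j\le\min\{J,L\}$ and $x^j$ is on a screen of higher level than $x$. Among the first $J$ samples only candidates can be accepted, and a clean candidate is accepted if it is reached.

Let $v$ be $u$ or a unit vector orthogonal to $u$. By (7), acceptances with $j>J$ or $\|\zeta\|>J$ contribute $O(\rho^6/J)$ to $\mathbb E|v\cdot Y|$. For the remaining directions, we may pretend that the algorithm accepts the first candidate whose $\psi$ lies in its opaque arc. By the preceding estimate and the Cauchy–Schwarz inequality, this changes $\mathbb E(v\cdot Y)$ by $o(\rho^6)$. Now condition on $\zeta$ with $\|\zeta\|\le J$.

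If there are at most $k$ candidates, then by (E) the accepted index is independent of $\xi$. The conditional mean of $Y$ is zero.

Suppose that there are more. Let $w^0$ be the center of the screen of $x$, and let two candidates $x^j,x^{j'}$ be on screens with centers $w',w''$. Both $(w'-w^0)/j$ and $(w''-w^0)/j'$ are within $2\rho$ of $\zeta$. Up to the screw motion of the helix, only finitely many configurations are possible for fixed $J$. So for large $N$ the two vectors are equal. The three centers are then distinct and collinear, and they lie in one stack. It follows that $x$ has type $0$, and that for some integer $s$ the candidates are exactly $x^s,x^{2s},\dots,x^{(k+1)s}$, of types $1,\dots,k+1$.

By the series for the logarithm, $\log\det(I+jZ_a^{-1}Rd_a)$ is a polynomial of degree at most $k$ in $j$, plus a term $O((JR/\Lambda)^{k+1})$. The weights $\kappa_i$ annihilate such polynomials, and $\omega n(JR/\Lambda)^{k+1}=o(1)$. Also $\|[y]-y\|\le N^{-1/2}$ for every $y$. With $h=(k+1)s$ and $x^0=x$, we get
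$$\sum_{i=0}^{k+1}\psi(x^{is})=h\,u\cdot\xi+o(1)\pmod{2\pi}. \tag{8}$$

By (E), acceptances at the first $k$ candidates contribute mean zero. The last candidate is reached with probability $(\alpha/\pi)^k$, independently of $\xi$. When it is reached, $\psi(x^{is})\in[-\alpha,\alpha]$ for $0\le i\le k$. The sum $\bar\psi$ of these phases lies in $[-1,1]$ and is independent of $\xi$. By (8), the conditional mean of $v\cdot Y$ is
$$h(\alpha/\pi)^k\,\mathbb E\big[(v\cdot\xi)\,\mathbf 1\{\sin(h\,u\cdot\xi-\bar\psi)>0\}\big]+o(1).$$

For $v\perp u$ the expectation vanishes by symmetry. For $v=u$ we may replace $u\cdot\xi$ by a standard normal variable $U$, with error $o(1)$. The Fourier series of the square wave gives, for fixed $\bar\psi$,
$$\mathbb E\big[U\,\mathbf 1\{\sin(hU-\bar\psi)>0\}\big]=\frac{2h}{\pi}\sum_{m=1,3,5,\dots}e^{-m^2h^2/2}\cos(m\bar\psi)\ \ge\ \frac h\pi e^{-h^2/2},$$
because $h\ge3$ and $\cos\bar\psi\ge0.54$. So every $\zeta$ contributes a nonnegative drift along $u$, up to $o(1)$.

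Finally, let $x$ have type $0$. The pattern with $s=1$ occurs whenever $w+(k+1)\zeta$ is on the last screen of the stack of $x$. Indeed, convexity then puts the intermediate points on the intermediate screens. This event has probability at least $c\rho^6$, with $c$ independent of $J$, which completes part 3. ∎

**Theorem 2.** *Let $M=N^7$. On the instance $(f,\mathcal X,x_0)$, each of DFDS$(\infty,1/3)$ and DFDS$(k+1,1/N)$ reaches a $\frac23$-optimal iterate and outputs a $1$-optimal point with probability $1-o(1)$. The number of evaluations is always at most a power of $N$ whose exponent depends only on $k$.*

**Proof.** There are at most $(H+2)/\tau+1$ iterates, at most $M$ directions per iterate, and at most $2D/R+2$ evaluations per direction. This proves the last claim.

*Reaching the target.* Run the algorithm on $g_u$ for $m=\lceil C_1N^2\rceil$ moves, stopping if an iterate leaves $\overline{\mathcal B}(x_0,\sqrt\Lambda)$. The expected distance traveled is at most $CmR=o(\sqrt\Lambda)$, so this stop has probability $o(1)$. The limit $M$ is reached with probability at most $m(1-c\rho^6)^M=o(1)$.

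Split the $y$-component of the iterates into a martingale and a sum of conditional means. By Doob's inequality, the maximal squared norm of the martingale has expectation $O(mK)=O(N^3)$. Each conditional mean has norm at most $C$. By part 2 of Lemma 6, with probability $1-o(1)$ only $o(m)$ iterates are not clean, and at least $cm/2$ are clean and of type $0$.

Choose $C_1$ large. By part 3 of Lemma 6, the following then hold with probability $1-o(1)$:

- the component of $y$ orthogonal to $u$ stays $o(N^2)$;
- every increment of $y$ is $o(N^2)$;
- the final value of $u\cdot y$ exceeds $N^2$.

Since $y$ starts at $0$, some iterate has $r=o(N^2)$, and in particular $r<r_0$.

We have $f\le g_u$, with equality where $r\ge r_0$. So the run on $f$ follows the same path until it accepts a point with $r<r_0$, and it does so no later than the run on $g_u$.

*Descending the target.* With probability $1-o(1)$, all of the polynomially many directions have $\|\xi\|\ge1$. The length of a move is then at most $R$ times the change in $y$. Hence the entering iterate, and the next $2N^2$ iterates as long as $r<r_0$, lie within $\Lambda$ of $x_0$. All samples considered below are therefore in $\mathcal X$.

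Let $x$ be an iterate with $r<r_0$ that is not $\frac23$-optimal, so that $r\ge r_0/2$. Call a direction *inward* if $\xi\cdot(y-N^2u)\le-2r$. This has probability at least $c$. For an inward direction and $j\le\lceil R\rceil$,
$$r(x^j)^2\le r^2-4jr+j^2N\le(r-j)^2. \tag{9}$$

If $f(x)\ge-H+1$, an inward direction is accepted at $x^1$, where $f\le-H$. A move to a point with $r\ge r_0$ must land on a screen, which has probability $O(\rho^6)$ per direction by (7). So with probability $1-o(1)$, within $N$ directions the algorithm reaches a value below $-H+1$ without leaving the target. From then on, every iterate has $r<r_0$ and $f=F_u$.

As a function of $r$, $F_u$ has slope at least $1/(3R)$ on $[r_0-1-6R,r_0]$, and it equals $f^*$ to the left of this interval. By (9), an inward direction gives $f(x^j)\le f(x)-\tau$ for $j=\lceil3R\tau\rceil$. This index is $\lceil R\rceil$ for the first algorithm and $1$ for the second, so the direction is accepted. At most $3/\tau\le3N$ further moves are possible. Thus $N^2$ more directions produce a $\frac23$-optimal iterate with probability $1-o(1)$. By Assumption 1, the output is then $1$-optimal. ∎

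### 3.4 The separation

Lemma 1 and Theorems 1 and 2 together give the main result.

**Theorem 3.** *For every integer $k\ge2$ there is a constant $C_k$ with the following property. For every $B>1$ and every $N\ge N_0(k,B)$, there are a ball $\mathcal X\subset\mathbb R^N$, a point $x_0\in\mathcal X$ and a function $f$ satisfying Assumption 1 with $\epsilon=1$ and $R=\sqrt N$, such that:*

1. *The diameter of $\mathcal X$ and the Lipschitz constant of $f$ are at most $N^{C_k}$.*
2. *Started at $x_0$ with step $R$ and $M=N^7$, DFDS uses at most $N^{C_k}$ evaluations and outputs an $\epsilon$-optimal point with probability $1-o(1)$. The same holds for the depth-$(k+1)$ search DFDS$(k+1,1/N)$.*
3. *Every depth-$k$ search started at $x_0$ needs at least $B^N/2$ evaluations to evaluate an $\epsilon$-optimal point with probability $1/2$.*

In the other direction, each move of DFDS can gain only a limited factor.

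**Theorem 4.** *Let $\mathcal X$ be a ball centered at the origin, and let $f$ be continuous on $\mathcal X_R$. Suppose that DFDS reaches an $\epsilon$-optimal iterate within $m$ moves with probability $P>0$. Put $S=\lfloor D_0/R\rfloor+2$. Then some depth-$1$ search with the same starting point evaluates an $\epsilon$-optimal point after at most $1+m(MS)^m/P$ evaluations in expectation.*

**Proof.** A trial starts at $x_0$ and makes up to $m$ steps. Each step draws a direction $d$ and a uniform $j\in\{1,\dots,S\}$. It moves to $x+jRd$ if this point is in $\mathcal X_R$ and lowers $f$ by at least $\epsilon/3$. Otherwise the trial ends.

By a union bound over directions and samples, DFDS moves from any $x$ into any set with at most $MS$ times the probability that a trial does. So a trial succeeds with probability at least $P/(MS)^m$. The search repeats independent trials. ∎

When $MS$ is polynomial in $N$, an exponential advantage therefore needs $\Omega(N/\log N)$ moves. With high probability, DFDS solves our instance in $O(N^2)$ moves.

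**Remark 1.** The step $R=\sqrt N$ satisfies Assumption 1 because $f$ is gentle near its minimizers. It is much larger than the conservative step $\epsilon/(3\operatorname{Lip}f)$ also discussed in [6], about which we claim nothing. The lower bound does not cover methods that read coordinates or adapt the distribution of directions. Nor does it cover annealing runs that accept a point of the top plateau $\{f=0\}$.

## 4 Conclusions

The advantage of depth over broad coverage, which [6] observed numerically, can be as large as the gap between polynomial and exponential cost. Within the class of Definition 2, no fixed number of evaluations per direction can replace the stepping line search at polynomial cost. For each $k\ge2$, depth $k+1$ is exponentially stronger than depth $k$ on some instance with polynomial diameter and Lipschitz constant.

The instances are built for this purpose, have a prescribed starting point, and involve large powers of $N$. They say nothing about the size of the gain on standard benchmarks. It remains open whether the separation persists from a uniformly random start, with the conservative step, or when every evaluated point may serve as an anchor.
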